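\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Short Proof of Optimality for Model Selection in Conformalized Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bao, Hu, Ren, Zhao and Zou showed that choosing a conformal model by its empirical decision loss gives decisions that are asymptotically robust and optimal. We give a simpler proof. It compares a calibrated set with its oracle counterpart through coverage error rather than threshold error. The optimality theorem for E-CROMS, over an arbitrary model class, then becomes the expectation of one deterministic inequality, and its $\sqrt{\log n/n}$ term disappears. The same comparison handles F-CROMS and J-CROMS together. For the individualized procedure CROiMS, scalar tail bounds and Jensen's inequality replace all of the empirical process theory in the original proof, and the bias improves from $h\log(1/h)$ to $h\sqrt{\log(1/h)}$.
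\end{abstract}

\noindent{\it Keywords:} Conformal prediction; Contextual robust optimization; Oracle inequality; Training-conditional coverage; Weighted quantile

\section{Introduction}

A decision often has to be taken before the quantity that determines its cost is observed. Let $\phi(y,z)$ be the loss of a decision $z\in\mathcal Z$ when the label is $y\in\mathcal Y$. Given a covariate $X\in\gX$ and a prediction set $\gU(X)$ for the label $Y$, contextual robust optimization (CRO) chooses
\begin{equation}\label{eq:cro}
z(X)=\argmin_{z\in\mathcal Z}\max_{c\in\gU(X)}\phi(c,z).
\end{equation}
Its \emph{robustness} is the probability that $\phi(Y,z(X))\le\max_{c\in\gU(X)}\phi(c,z(X))$. This event contains $\{Y\in\gU(X)\}$, so every lower bound on coverage below is also a lower bound on robustness.

Conformal prediction provides valid sets for any fixed model, but different models lead to different decision risks. \citet{bao2025} proposed to select the model by empirical risk minimization (ERM) of the decision loss. Their main theorem (Theorem 2.2, accompanied by the coverage bound in Theorem 2.1) says that the resulting procedure, E-CROMS, attains the oracle risk up to Rademacher complexities. They also prove versions for full conformal and jackknife+ selection (Theorems 3.2 and 3.6) and for covariate-dependent selection (Theorem 4.1). Our references use the numbering of the version of their paper that includes J-CROMS.

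\subsection{Our contributions}

Let $F$ be the distribution function of a score, so that $F(q)$ is the coverage of the set with threshold $q$. The regularity assumptions of \citet{bao2025} on the score density and the decision loss can be merged into one inequality, valid for every $q$:
\[
|\text{loss at threshold }q-\text{loss at the oracle threshold}|\le\omega\big(|F(q)-(1-\alpha)|\big),
\]
where $\omega$ is explicit and increasing. The coverage error of a sample quantile can be read off from its definition, so no concentration lemma for thresholds is needed. This has three consequences.

\begin{itemize}
\item[(1)] \emph{E-CROMS.} The original proof uses two uniform high-probability lemmas (C.1 and C.2), separate upper and lower bounds, and a four-term decomposition. We replace these by the single two-sided inequality \eqref{eq:master}, whose expectation gives a stronger theorem under the same assumptions.

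\item[(2)] \emph{F-CROMS and J-CROMS.} All thresholds used by either method lie between the same two order statistics. One argument therefore covers both, without VC dimension or Dudley's entropy integral.

\item[(3)] \emph{CROiMS.} The original proof rests on eight lemmas (E.1--E.8). They involve weighted Rademacher complexities, symmetrization, McDiarmid's inequality, VC covering numbers, chaining, and a decomposition of the covariate space into shells. We use none of these tools. The inequalities of Hoeffding, Chernoff and Jensen suffice.
\end{itemize}

\subsection{Connections to existing works}

The procedures, assumptions and original rates are due to \citet{bao2025}, and we know of no other proof of their optimality theorems. We keep the standard ERM comparison that they use. We also keep their proof of Theorem \ref{thm:cover}, which follows the approach of \citet{yang2025}. An analogous ERM procedure for safe feasible sets appears in \citet{bao2026}.

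The individual ingredients are classical. The variable $F(\hat q)$ is the training-conditional coverage of \citet{vovk2012}. Controlling a sample quantile by Hoeffding's inequality at two fixed points is a textbook device \citep[Section 2.3.2]{serfling1980}, applied to split conformal coverage by \citet{duchi2025}. Our Lemma \ref{lem:quantile} is its weighted form. The Jensen step \eqref{eq:weights} is a form of the familiar Gibbs bound for softmax weights. The covering argument for Proposition \ref{pro:support} comes from the theory of universal consistency of kernel regression \citep{devroye1980,spiegelman1980}. What we add is the reduction that makes these ingredients sufficient.

Localized conformal sets were studied by \citet{guan2023} and \citet{hore2025}. More recently, \citet{min2026} and \citet{conrad2026} obtained non-asymptotic bounds for such sets. Their targets are conditional coverage and, in the latter work, set length, whereas ours is the decision risk after selection.

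Sections \ref{sec:E}--\ref{sec:i} state the results, and Section \ref{sec:disc} discusses their scope. Complete proofs are in the appendices and use no result from \citet{bao2025}.

\section{Conformalized Robust Optimization with Model Selection}\label{sec:E}

\subsection{Warm-up: conformal sets and the oracle model}

Throughout, $(X_i,Y_i)_{i=1}^{n+1}$ are i.i.d.\ copies of $(X,Y)$, the first $n$ pairs form $\gD_n$, and $p=1-\alpha\in(0,1)$. The real-valued scores $\{S_\lambda:\lambda\in\Lambda\}$ are pre-trained. Put
\[
\gU_\lambda(x;q)=\{y:S_\lambda(x,y)\le q\},\qquad \ell_\lambda(x,y;q)=\phi(y,z_\lambda(x;q)),
\]
where $z_\lambda(x;q)$ solves \eqref{eq:cro} for $\gU_\lambda(x;q)$. As usual, minimizers are taken to exist and suprema to be measurable. Ties in \eqref{eq:cro} are broken by a fixed rule, so the decision is a function of the set. For values $s_i$ with probability weights $w_i$, let
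\[
Q_\beta=\inf\Big\{q:\sum_iw_i\one\{s_i\le q\}\ge\beta\Big\}.
\]
The weights are equal unless otherwise specified.

Let $F_\lambda$ be the distribution function of $S_\lambda(X,Y)$. The oracle threshold, loss and risk of model $\lambda$ are
\[
q^o_\lambda=F_\lambda^{-1}(p),\qquad g_\lambda(x,y)=\ell_\lambda(x,y;q_\lambda^o),\qquad r(\lambda)=\E g_\lambda(X,Y).
\]
The benchmark is $v_\Lambda^*=r(\lambda^*)=\min_\lambda r(\lambda)$.

\subsection{Theoretical results of E-CROMS}

Let $\hat q_\lambda=Q_{p(1+1/n)}(\{S_\lambda(X_i,Y_i)\}_{i=1}^n)$. E-CROMS selects a minimizer $\hat\lambda$ of
\[
\hat r(\lambda)=\frac1n\sum_{i=1}^n\ell_\lambda(X_i,Y_i;\hat q_\lambda).
\]
It returns the set $\widehat\gU=\gU_{\hat\lambda}(X_{n+1};\hat q_{\hat\lambda})$ and the corresponding decision $\hat z$. Define
\[
\gF=\big\{\one\{S_\lambda>q\}:\lambda\in\Lambda,\ q\in\sR\big\},\qquad \gG=\{g_\lambda:\lambda\in\Lambda\},
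\]
and $\Rad(\mathcal H)=\E\sup_{f\in\mathcal H}|n^{-1}\sum_i\xi_if(X_i,Y_i)|$, with independent uniform signs $\xi_i$.

\begin{theorem}\label{thm:cover}
For E-CROMS, $\sP\{Y_{n+1}\in\widehat\gU\}\ge p(1+1/n)-2\Rad(\gF)$.
\end{theorem}

From now on $n\ge4$. Fix a window width $a$ with
\[
2\Rad(\gF)+\sqrt{2\log n/n}\le a<\min(p,1-p).
\]

\begin{assumption}\label{a:density}
Each $F_\lambda$ has a density, which is at least $\mu>0$ on $[F_\lambda^{-1}(p-a),F_\lambda^{-1}(p+a)]$.
\end{assumption}
\begin{assumption}\label{a:bounded}
The loss satisfies $|\phi|\le B$.
\end{assumption}
\begin{assumption}\label{a:lip}
For all $\lambda,x,y$, we have $|\ell_\lambda(x,y;q)-g_\lambda(x,y)|\le L|q-q_\lambda^o|$ whenever $|q-q_\lambda^o|\le a/\mu$.
\end{assumption}

These are Assumptions 1--3 of \citet{bao2025}. Their window is a sufficiently large multiple of $\Rad(\gF)+\sqrt{\log n/n}$ (see their Lemma C.1), and we have only made the multiple explicit.

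\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:density}--\ref{a:lip}, for an arbitrary index set $\Lambda$, E-CROMS satisfies
\[
\big|\E\phi(Y_{n+1},\hat z)-v_\Lambda^*\big|\le\frac{9L}{\mu}\Rad(\gF)+4\Rad(\gG)+\frac{6B}{n}.
\]
\end{theorem}

This implies their Theorem 2.2, where the bound is of order
\[
\Big(B+\frac L\mu\Big)\sqrt{\frac{\log n}{n}}+\frac L\mu\Rad(\gF)+\Rad(\gG).
\]

\section{Optimality of F-CROMS and J-CROMS}\label{sec:FJ}

In this section and the next, $\Lambda$ is finite and $K=\log(n\vee|\Lambda|)$.

F-CROMS appends a trial pair $(X_{n+1},y)$ to $\gD_n$. It takes $\hat q_\lambda^y$ to be $Q_p$ of the $n+1$ scores, and $\hat\lambda^y$ to minimize the average of $\ell_\lambda(\cdot,\cdot\,;\hat q_\lambda^y)$ over the $n+1$ pairs. J-CROMS runs E-CROMS without the $i$th pair, which gives thresholds $\hat q_\lambda^{-i}$ and a model $\hat\lambda^{-i}$. The two prediction sets are
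\begin{align*}
\widehat\gU^{\rm F}&=\big\{y:S_{\hat\lambda^y}(X_{n+1},y)\le\hat q^{\,y}_{\hat\lambda^y}\big\},\\
\widehat\gU^{\rm J}&=\Big\{y:1+\sum_{i=1}^n\one\{S_{\hat\lambda^{-i}}(X_{n+1},y)\le S_{\hat\lambda^{-i}}(X_i,Y_i)\}>\alpha(n+1)\Big\}.
\end{align*}

\begin{theorem}\label{thm:FJ}
Suppose that Assumptions \ref{a:density}--\ref{a:lip} hold and that
\[
r(\lambda)-r(\lambda^*)\ge12(L/\mu+B)\sqrt{K/n}\qquad\text{for all }\lambda\ne\lambda^*.
\]
Then each of $\widehat\gU^{\rm F}$ and $\widehat\gU^{\rm J}$ has coverage at least $p-2/n$, and its CRO decision $\hat z$ satisfies
\[
\big|\E\phi(Y_{n+1},\hat z)-v_\Lambda^*\big|\le\frac{4L}{\mu\sqrt n}+\frac{4B}{n}.
\]
\end{theorem}

This gives Theorems 3.2 and 3.6 of \citet{bao2025} under their gap condition, without the logarithms in their risk bounds.

\section{Individualized Model Selection}\label{sec:i}

\subsection{The conditional oracle and CROiMS}

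Let $\gX\subseteq\sR^d$, and let $F_\lambda(\cdot|u)$ be the distribution function of $S_\lambda(X,Y)$ given $X=u$. The conditional oracle quantities are
\[
q_\lambda^{co}(u)=F_\lambda^{-1}(p|u),\quad r_u(\lambda)=\E[\ell_\lambda(u,Y;q_\lambda^{co}(u))\mid X=u],\quad v_\Lambda^*(u)=\min_\lambda r_u(\lambda).
\]
For a bandwidth $h>0$, put
\[
H(u,u')=e^{-\|u-u'\|^2/h^2},\qquad N(u)=\sum_{i=1}^nH(X_i,u),\qquad w_i(u)=\frac{H(X_i,u)}{N(u)}.
\]
Let $\hat q_\lambda(u)$ be $Q_p$ of the labeled scores with weights $w_i(u)$. At $X_{n+1}=x$, CROiMS selects a minimizer $\hat\lambda$ of
\[
\hat r_x(\lambda)=\sum_{i=1}^nw_i(x)\,\ell_\lambda(X_i,Y_i;\hat q_\lambda(X_i)).
\]
It returns $\widehat\gU=\gU_{\hat\lambda}(x;\hat q_{\hat\lambda}(x))$ and the corresponding decision $\hat z$.

\subsection{Theoretical results of CROiMS}

\begin{assumption}\label{a:smooth}
The density of $X$ is at least $\rho>0$ on $\gX$. Each $F_\lambda(\cdot|u)$ is continuous, and $|F_\lambda(q|u)-F_\lambda(q|u')|\le\bar\tau\|u-u'\|$ for all $\lambda,q,u,u'$.
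\end{assumption}
\begin{assumption}\label{a:local}
For some $0<b<\min(p,1-p)$ and every $u\in\gX$, Assumptions \ref{a:density} and \ref{a:lip} hold at the covariate $u$, with $(F_\lambda,q_\lambda^o,\mu,a)$ replaced by $(F_\lambda(\cdot|u),q_\lambda^{co}(u),\bar\mu,b)$. Moreover, $|r_u(\lambda)-r_{u'}(\lambda)|\le\tau\|u-u'\|$ for all $\lambda,u,u'$.
\end{assumption}

These regroup Assumptions 4 and 5 of \citet{bao2025}. Their proof uses the lower bound on the density of $X$ in the form
\begin{equation}\label{eq:mass}
\sP\{\|X-u\|\le h\}\ge\theta:=\kappa\rho h^d\qquad\text{for all }u\in\gX,
\end{equation}
with $\kappa$ the volume of the unit ball (step (ii) in the proof of their Lemma E.1). That value of $\kappa$ is too large near the boundary of $\gX$. We first allow any $\kappa>0$, and then consider supports for which \eqref{eq:mass} may fail altogether. Set
\[
s_n=5\sqrt{\frac{K}{n\theta}},\qquad\delta_n=h\sqrt{\log\frac{2e}{\theta}},\qquad\varepsilon_n=s_n+\bar\tau\delta_n.
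\]

\begin{theorem}\label{thm:local}
Under Assumption \ref{a:smooth} and \eqref{eq:mass}, for every $x\in\gX$, CROiMS satisfies
\begin{equation}\label{eq:localcover}
\big|\sP\{Y_{n+1}\in\widehat\gU\mid X_{n+1}=x\}-p\big|\le\varepsilon_n+\frac2n.
\end{equation}
If Assumptions \ref{a:bounded} and \ref{a:local} also hold, with $b>\varepsilon_n$, then
\begin{equation}\label{eq:localrisk}
\big|\E[\phi(Y_{n+1},\hat z)\mid X_{n+1}=x]-v_\Lambda^*(x)\big|\le\frac{3L}{\bar\mu}\varepsilon_n+4Bs_n+2\tau\delta_n+\frac{4B}n.
\end{equation}
\end{theorem}

Here $1/n\le s_n\asymp\sqrt{K/(\rho nh^d)}$, and $\delta_n=o(h\log h^{-d})$ as $h\to0$. The window of \citet{bao2025}, a sufficiently large multiple of $\sqrt{K/(\rho nh^d)}+\tau h\log h^{-d}$, therefore exceeds $\varepsilon_n$, and both rates of their Theorem 4.1 follow. The coverage bound is now two-sided and needs no lower bound on the score density.

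\begin{proposition}\label{pro:support}
Suppose that Assumption \ref{a:smooth} holds, but not necessarily \eqref{eq:mass}. There is a $\kappa>0$, depending only on $d$, such that \eqref{eq:localcover} holds for almost every $x$ and all $h\le h_0(x)$, where $h_0(x)>0$. If Assumptions \ref{a:bounded} and \ref{a:local} also hold, with any $b$, then so does \eqref{eq:localrisk} after its first term is replaced by $5L\varepsilon_n/\bar\mu+12B\varepsilon_n^2/b^2$.
\end{proposition}

For a fixed finite family of models, one value of $b$ serves for all $n$. The extra term is then $O(\varepsilon_n)$ in the nontrivial range $\varepsilon_n\le1$. Thus the almost-sure rates of their Theorem 4.1 hold for such a family with no condition on the shape of $\gX$.

\section{Discussion}\label{sec:disc}

In all four procedures, the excess decision risk is controlled by the coverage errors of the candidate sets and by the error in estimating their oracle risks. We have not revisited the grid approximation of F-CROMS or the supplementary extensions in \citet{bao2025}. Their distribution-free coverage levels $1-\alpha$ for F-CROMS and $1-2\alpha$ for J-CROMS are direct applications of \citet{vovk2005} and \citet{barber2021}, and we offer no simplification of those.

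One case of the conditional risk rate is not settled here: $\Lambda$ changes with $n$, the window $b$ shrinks, and \eqref{eq:mass} fails, all at once. Proposition \ref{pro:support} then carries its extra term. The original argument does not cover this case either, since it uses \eqref{eq:mass}.

\appendix
\numberwithin{equation}{section}

\section{Main lemmas}

We use four standard inequalities; see, for example, \citet{blm}.
\begin{itemize}
\item \emph{Hoeffding.} If the $V_i$ are independent, each lies in an interval of length $c$, and the $w_i\ge0$ are fixed, then $\sP\{\sum_iw_i(V_i-\E V_i)\ge ct\}\le\exp(-2t^2/\sum_iw_i^2)$ for $t>0$. The same holds for the lower tail.
\item \emph{McDiarmid.} If a function $D$ of $n$ independent variables changes by at most $1/n$ when one variable is changed, then $\sP\{D\ge\E D+t\}\le e^{-2nt^2}$ for $t>0$.
\item \emph{Symmetrization.} $\E\sup_{f\in\mathcal H}|n^{-1}\sum_if(X_i,Y_i)-\E f(X,Y)|\le2\Rad(\mathcal H)$.
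\item \emph{Chernoff.} $\sP\{\mathrm{Bin}(n,\theta)\le n\theta/2\}\le e^{-n\theta/8}$.
\end{itemize}
Also, if $\hat\lambda$ minimizes a function $\hat r$ and $\lambda^*$ minimizes $r$, then
\begin{equation}\label{eq:erm}
0\le r(\hat\lambda)-r(\lambda^*)\le(r-\hat r)(\hat\lambda)+(\hat r-r)(\lambda^*)\le2\sup_\lambda|\hat r(\lambda)-r(\lambda)|.
\end{equation}

\begin{lemma}\label{lem:loss}
Let $\omega(t)=Lt/\mu+2B\,\one\{t\ge a\}$. Under Assumptions \ref{a:density}--\ref{a:lip}, for all $\lambda,x,y$ and $q\in\sR$,
\[
|\ell_\lambda(x,y;q)-\ell_\lambda(x,y;q_\lambda^o)|\le\omega(|F_\lambda(q)-p|).
\]
Under Assumptions \ref{a:bounded} and \ref{a:local}, the same holds with $(F_\lambda(\cdot|x),q_\lambda^{co}(x),\bar\mu,b)$ in place of $(F_\lambda,q_\lambda^o,\mu,a)$.
\end{lemma}

The second lemma is needed only for Sections \ref{sec:FJ} and \ref{sec:i}.

\begin{lemma}\label{lem:quantile}
Let $V_1,\dots,V_n$ be independent, with continuous distribution functions $F_1,\dots,F_n$. Let $Q_\beta$ be their sample quantile with fixed probability weights $w_i$, and put $\bar F=\sum_iw_iF_i$. For $0<\beta\le1$ and $t>0$,
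\[
\sP\{|\bar F(Q_\beta)-\beta|>t\}\le2\exp\Big(-2t^2\Big/\sum_iw_i^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:loss}]
Put $t=|F_\lambda(q)-p|=|F_\lambda(q)-F_\lambda(q_\lambda^o)|$. If $t\ge a$, use $|\phi|\le B$. If $t<a$, both $q$ and $q_\lambda^o$ lie in the interval where the density is at least $\mu$. Hence $|q-q_\lambda^o|\le t/\mu<a/\mu$, and Assumption \ref{a:lip} applies. The conditional case is identical.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:quantile}]
Let $\hat F(s)=\sum_iw_i\one\{V_i\le s\}$, whose mean is $\bar F(s)$. Choose points $s_\pm$ with $\bar F(s_\pm)=\beta\pm t$. (If a level is outside $(0,1)$, the corresponding event below is empty.) Then
\begin{align*}
\bar F(Q_\beta)>\beta+t&\implies Q_\beta>s_+\implies\hat F(s_+)<\beta=\bar F(s_+)-t,\\
\bar F(Q_\beta)<\beta-t&\implies Q_\beta<s_-\implies\hat F(s_-)\ge\beta=\bar F(s_-)+t.
\end{align*}
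Apply Hoeffding's inequality at $s_+$ and $s_-$.
\end{proof}

\section{Proofs for CROMS}

Let $\hat F_\lambda$ be the empirical distribution function of the labeled scores of model $\lambda$, and let $Q_{\lambda,\beta}$ be their $\beta$-quantile. Put
\[
D=\sup_{\lambda,q}|\hat F_\lambda(q)-F_\lambda(q)|,\qquad G=\sup_\lambda\Big|\frac1n\sum_{i=1}^ng_\lambda(X_i,Y_i)-r(\lambda)\Big|.
\]
Symmetrization gives $\E D\le2\Rad(\gF)$ and $\E G\le2\Rad(\gG)$. Taking $q$ below all the scores of one model shows that $\Rad(\gF)\ge\E|n^{-1}\sum_i\xi_i|\ge1/n$.

\subsection{Proof of Theorem \ref{thm:cover}}

If $p(1+1/n)>1$, then $\widehat\gU=\mathcal Y$ and the claimed bound is below $1$. Otherwise the coverage is
\[
\E F_{\hat\lambda}(\hat q_{\hat\lambda})\ge\E\hat F_{\hat\lambda}(\hat q_{\hat\lambda})-\E D\ge p(1+1/n)-2\Rad(\gF).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:main}}

For $0<\beta\le1$, we have $\hat F_\lambda(q)<\beta\le\hat F_\lambda(Q_{\lambda,\beta})$ whenever $q<Q_{\lambda,\beta}$. Since $F_\lambda$ is continuous,
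\begin{equation}\label{eq:level}
|F_\lambda(Q_{\lambda,\beta})-\beta|\le D.
\end{equation}
Because $1/n<a<1-p$, this applies to $\beta=p(1+1/n)$ and gives $|F_\lambda(\hat q_\lambda)-p|\le D+1/n$. By Lemma \ref{lem:loss}, every function $\ell_\lambda(\cdot,\cdot\,;\hat q_\lambda)$ is uniformly within $W:=\omega(D+1/n)$ of $g_\lambda$.

Averaging over the labeled pairs gives $|\hat r-r|\le W+G$. Averaging over the test pair shows that the risk given $\gD_n$ is within $W$ of $r(\hat\lambda)$. By \eqref{eq:erm},
\begin{equation}\label{eq:master}
\big|\E[\phi(Y_{n+1},\hat z)\mid\gD_n]-v_\Lambda^*\big|\le3W+2G.
\end{equation}
Finally, $a-1/n-\E D\ge\sqrt{\log n/(2n)}$, so McDiarmid's inequality gives
\begin{equation}\label{eq:window}
\sP\{D+1/n\ge a\}\le1/n.
\end{equation}
Thus $\E W\le3(L/\mu)\Rad(\gF)+2B/n$. Take expectations in \eqref{eq:master}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:FJ}}

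\paragraph*{Step 1: every selected model is $\lambda^*$.}
Let $j=\lceil np\rceil$ and $k=\lceil(n+1)p\rceil\in\{j,j+1\}$. Since $1/n<\min(p,1-p)$, we have $2\le j\le n-1$. The thresholds $\hat q_\lambda$, $\hat q_\lambda^y$ and $\hat q_\lambda^{-i}$ have ranks $k$, $k$ and $j$ in the original, augmented and reduced samples, respectively. So they all lie between the $(j-1)$th and $(j+1)$th smallest labeled scores, that is, in
\[
I_\lambda=[Q_{\lambda,p-1/n},\,Q_{\lambda,p+1/n}].
\]
Put $\Delta_\lambda=\max_{q\in I_\lambda}|F_\lambda(q)-p|$. Applying \eqref{eq:level} and Lemma \ref{lem:quantile} at the two endpoints gives
\begin{equation}\label{eq:Delta}
\Delta_\lambda\le D+1/n,\qquad\sP\{\Delta_\lambda>1/n+t\}\le4e^{-2nt^2}\quad(t>0).
\end{equation}
Take $t=\sqrt{2K/n}\ge1/n$, and let $\mathcal E$ be the event that $D+1/n<a$, $\max_\lambda\Delta_\lambda\le2t$ and $G\le2Bt$. By \eqref{eq:window}, \eqref{eq:Delta} and Hoeffding's inequality,
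\[
\sP(\mathcal E^c)\le1/n+6|\Lambda|e^{-4K}\le2/n.
\]
Adding or deleting one term changes an average of $n$ numbers in $[-B,B]$ by at most $2B/n$. By Lemma \ref{lem:loss}, on $\mathcal E$ every augmented or leave-one-out criterion is therefore uniformly within
\[
2B/n+2Lt/\mu+2Bt\le4(L/\mu+B)t
\]
of $r$. This is less than half of the gap, so $\hat\lambda^y=\hat\lambda^{-i}=\lambda^*$ for all $y$ and $i$.

\paragraph*{Step 2: coverage and risk.}
Let $m(y)$ count the labeled scores of model $\lambda^*$ that are strictly below $S_{\lambda^*}(X_{n+1},y)$. On $\mathcal E$, membership of $y$ in each of $\widehat\gU^{\rm F}$, $\widehat\gU^{\rm J}$ and $\gU_{\lambda^*}(X_{n+1};\hat q_{\lambda^*})$ is equivalent to $m(y)<k$. So the three sets coincide on $\mathcal E$. Exchangeability gives $\sP\{m(Y_{n+1})<k\}\ge k/(n+1)\ge p$, which proves the coverage bound. By Lemma \ref{lem:loss},
\[
|\E\phi(Y_{n+1},\hat z)-v_\Lambda^*|\le(L/\mu)\E\Delta_{\lambda^*}+2B\,\sP(\mathcal E^c).
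\]
Integrating the tail bound in \eqref{eq:Delta} gives $\E\Delta_{\lambda^*}\le1/n+\sqrt{2\pi/n}\le4/\sqrt n$. \hfill$\square$

\section{Proofs for CROiMS}

We condition on $X_{n+1}=x$ throughout, and $\omega(t)=Lt/\bar\mu+2B\,\one\{t\ge b\}$. All the bounds are trivial when $s_n\ge1$, so we assume $n\theta>25K$.

\subsection{Proof of Theorem \ref{thm:local}}

\paragraph*{Step 1: fixed covariates.}
Condition also on $X_1,\dots,X_n$. The weights are now fixed and the labels are independent. Define
\[
s(u)=\sqrt{2K/N(u)},\qquad\delta(u)=h\sqrt{\log(n/N(u))},\qquad\varepsilon(u)=s(u)+\bar\tau\delta(u).
\]
The weights satisfy
\begin{equation}\label{eq:weights}
\sum_iw_i(u)^2\le\frac1{N(u)},\qquad\sum_iw_i(u)\|X_i-u\|\le\delta(u).
\end{equation}
The first bound holds because $H\le1$. The second is Jensen's inequality for the convex function $t\mapsto e^{t^2/h^2}$, together with the identity
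\[
\sum_iw_i(u)\,e^{\|X_i-u\|^2/h^2}=\frac n{N(u)}.
\]
It follows that the mixture $\sum_iw_i(u)F_\lambda(\cdot|X_i)$ is uniformly within $\bar\tau\delta(u)$ of $F_\lambda(\cdot|u)$. By Lemma \ref{lem:quantile}, for each $\lambda$ and $u$,
\begin{equation}\label{eq:good1}
|F_\lambda(\hat q_\lambda(u)|u)-p|\le\varepsilon(u)
\end{equation}
fails with probability at most $2e^{-4K}$. Under the assumptions of the risk bound, Hoeffding's inequality and \eqref{eq:weights} give the same failure probability for
\begin{equation}\label{eq:good2}
\Big|\sum_iw_i(x)\,\ell_\lambda(X_i,Y_i;q_\lambda^{co}(X_i))-r_x(\lambda)\Big|\le2Bs(x)+\tau\delta(x).
\end{equation}
So these inequalities hold for all $\lambda$ and all $u\in\{x,X_1,\dots,X_n\}$, except with probability $2(n+2)|\Lambda|e^{-4K}\le1/n$.

When they hold, the coverage given $\gD_n$, which is $F_{\hat\lambda}(\hat q_{\hat\lambda}(x)|x)$, is within $\varepsilon(x)$ of $p$. By Lemma \ref{lem:loss}, the risk given $\gD_n$ is within $\omega(\varepsilon(x))$ of $r_x(\hat\lambda)$, and
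\[
|\hat r_x-r_x|\le\sum_iw_i(x)\,\omega(\varepsilon(X_i))+2Bs(x)+\tau\delta(x).
\]
By \eqref{eq:erm}, that risk differs from $v_\Lambda^*(x)$ by at most
\begin{equation}\label{eq:fixed}
\omega(\varepsilon(x))+2\sum_iw_i(x)\,\omega(\varepsilon(X_i))+4Bs(x)+2\tau\delta(x).
\end{equation}

\paragraph*{Step 2: random covariates.}
Each labeled covariate within distance $h$ of $u$ contributes at least $1/e$ to $N(u)$. By \eqref{eq:mass}, the number of such covariates stochastically dominates $\mathrm{Bin}(n,\theta)$ for $u=x$. The same is true for $u=X_j$ given $X_j$, because $X_j$ itself is counted. By Chernoff's inequality, $N(u)\ge n\theta/(2e)$ at all $n+1$ points, except with probability $(n+1)e^{-n\theta/8}\le1/n$.

In that case $s(u)\le s_n$, $\delta(u)\le\delta_n$ and $\varepsilon(u)\le\varepsilon_n$ at these points. If $b>\varepsilon_n$, then \eqref{eq:fixed} is at most $3L\varepsilon_n/\bar\mu+4Bs_n+2\tau\delta_n$. The exceptional events of the two steps add at most $2/n$ to the coverage error and $4B/n$ to the risk error. \hfill$\square$

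\subsection{Proof of Proposition \ref{pro:support}}

Step 1 did not use \eqref{eq:mass}, so only Step 2 has to be replaced. Partition $\sR^d$ into a grid of cubes $A$ of diameter $h$, with a vertex at $x$. If $A$ contains $n_A$ labeled covariates, each of them has $N(X_i)\ge n_A/e$. Hence
\begin{equation}\label{eq:covering}
\sum_i\frac{w_i(x)}{N(X_i)}\le\frac{C_d}{N(x)},\qquad C_d:=e\sum_A\sup_{u\in A}H(u,x).
\end{equation}
The constant $C_d\ge1$ is finite by Gaussian decay, and by scaling it depends only on $d$.

Let $V_d$ be the volume of the unit ball, and set $\kappa=V_d/(2C_d)$. By Lebesgue's density theorem, for almost every $x\in\gX$ the proportion of the ball of radius $h$ around $x$ that lies in $\gX$ tends to $1$ as $h\to0$. Thus $\sP\{\|X-x\|\le h\}\ge V_d\rho h^d/2=C_d\theta$ for $h\le h_0(x)$. Chernoff's inequality gives $N(x)\ge nC_d\theta/(2e)$, except with probability $1/n$. On this event $s(x)\le s_n$ and $\delta(x)\le\delta_n$, and \eqref{eq:localcover} follows.

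For the risk, note that $\varepsilon(u)^2\le\psi(1/N(u))$, where $\psi(t)=4Kt+2\bar\tau^2h^2\log(nt)$ is increasing and concave. On the same event, Jensen's inequality and \eqref{eq:covering} give
\[
\max\Big\{\varepsilon(x)^2,\ \sum_iw_i(x)\varepsilon(X_i)^2\Big\}\le\psi\Big(\frac{2e}{n\theta}\Big)\le2\varepsilon_n^2.
\]
Since $\omega(t)\le Lt/\bar\mu+2Bt^2/b^2$, the Cauchy--Schwarz inequality bounds the first two terms of \eqref{eq:fixed} by $3\sqrt2\,L\varepsilon_n/\bar\mu+12B\varepsilon_n^2/b^2$. The other terms and the exceptional events are bounded as before. \hfill$\square$

\end{document}
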